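# Sharp Variance Asymptotics for Local Linear Regression on Enclosing Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gupta, Garcia, and Chin proved that local linear regression has variance at most the noise variance σ² when the test point lies in the convex hull of its neighbors. This paper determines the leading term of the mean variance for their three neighborhoods. For independent samples from any density on $\mathbb R^d$, the mean variance at enclosed test points has a large-sample limit that does not depend on the density. As $d\to\infty$, this limit is asymptotic to $\sigma^2/d$ for enclosing k-NN, to $e\sigma^2/(d2^d)$ for natural neighbors, and to $\sigma^2/(s_d2^d)$ for natural neighbors inclusive, where $s_d$ is an explicit quantile of order $d$. Upper bounds of the same orders hold for finite samples, given a locally bounded density ratio and enough nearby samples. In the large-sample limit, the worst enclosing subset of the $M\ge3d$ nearest neighbors has mean variance of order $\sigma^2\min\{1,\log(M/d)/d\}$.

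**Index Terms**—Convex hull, estimation variance, local linear regression, natural neighbors, Poisson–Voronoi tessellation.

ENCLOSING neighborhoods let the geometry of the training samples decide how many of them enter a local regression. Gupta, Garcia, and Chin [1] introduced them for printer color management and proved that enclosing the test point bounds the estimation variance by σ² [1, Theorem 1]. That is the variance of a single measurement. The bound shows no gain from averaging, and it does not distinguish one enclosing neighborhood from another.

We replace it, on average over the samples, by matching upper and lower bounds. The neighborhoods of [1] turn out to differ by a factor exponential in the dimension. We also take up a question left open in [1, Section VI]: how do their bias and variance compare with those of standard k-NN? When the sample size and then the dimension tend to infinity, each behaves to first order like k-NN with a deterministic $k$, which we identify.

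Section I expresses the variance as a minimization problem. Section II reviews earlier bounds and states the variance theorems. Section III treats neighborhood size and bias, and Section IV discusses the limits of the results. Proofs are in the appendices.

## I. LOCAL LINEAR REGRESSION

Let $d\ge2$, and let $\mathcal X=\{x_1,\dots,x_n\}$ be drawn iid from a density $p$ on $\mathbb R^d$. The outputs are $y_i=f(x_i)+\omega_i$, where the noise is iid, has variance σ², and is independent of the inputs. Fitting a least-squares hyperplane on a neighborhood $\mathcal J\subseteq\mathcal X$ gives an estimate $\hat f(g)=\sum_iw_iy_i$ at a test point $g$. Define

$$\Lambda(\mathcal J)=\min_{\theta\in\mathbb R^d}\sum_{x\in\mathcal J}\big(1+\theta^T(x-g)\big)^2. \tag{1}$$

If $\mathcal J$ affinely spans $\mathbb R^d$, the variance over the noise is

$$\operatorname{var}_\omega\hat f(g)=\sigma^2\|w\|^2=\sigma^2/\Lambda(\mathcal J). \tag{2}$$

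This classical identity follows from the usual variance formula [1, (6)] and the fact that $\min\{b^TAb:b^Tv=1\}=1/(v^TA^{-1}v)$ for positive definite $A$.

By (1), Λ is nondecreasing in $\mathcal J$, and $\Lambda(\mathcal J)\le|\mathcal J|$. If $g=\sum_i\lambda_ix_i$ is a convex combination of points of $\mathcal J$, Cauchy–Schwarz gives

$$1/\Lambda(\mathcal J)\le\|\lambda\|^2\le1, \tag{3}$$

which is the bound of [1]. Like that bound, ours concern enclosed test points. We therefore set

$$V(\mathcal J)=1/\Lambda(\mathcal J)\ \text{ if } g\in\operatorname{conv}(\mathcal J),\qquad V(\mathcal J)=0\ \text{ otherwise}.$$

## II. VARIANCE OF ENCLOSING NEIGHBORHOODS

Write $\mathcal J(k)$ for the $k$ nearest neighbors of $g$. For $g\in\operatorname{conv}(\mathcal X)$, the neighborhoods of [1] are as follows.

- *Enclosing k-NN* (kNN) is the smallest $\mathcal J(k)$ whose convex hull contains $g$.
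- The *natural neighbors* (NN) are the Voronoi neighbors of $g$. They are the samples $x$ for which some ball has $g$ and $x$ on its boundary and no sample in its interior.
- *Natural neighbors inclusive* (NN-i) is the smallest $\mathcal J(k)$ that contains the natural neighbors.

The closest later result we know is due to Belkin, Hsu, and Mitra [2, Theorem 3.2]. For a uniform design on a convex body, they obtain the noise term $2\sigma^2/(d+2)$ for interpolation on a triangulation. The vertices of the Delaunay simplex containing $g$ are natural neighbors, so monotonicity of Λ carries their bound over to NN and NN-i. The next theorem shows that the true variance of these two neighborhoods is exponentially smaller, and that enclosing k-NN asymptotically attains half of the simplicial value.

### A. The Three Neighborhoods

One random variable governs both natural neighborhoods. For $u\in\mathbb R^d$, let $u'$ denote its first $d-1$ coordinates. Let $\gamma_1,\dots,\gamma_d$ be iid exponential with mean one, and put $\Gamma=\sum_i\gamma_i$ and $\lambda_i=\gamma_i/\Gamma$. Independently, draw unit vectors $u_1,\dots,u_d\in\mathbb R^d$ with joint density proportional to $D^2$, where $D$ is the absolute determinant of the matrix with rows $(u_i',1)$. Define $\xi$, $S$, and the quantile $s_d$ by

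$$\xi=\sum_i\lambda_iu_i',\qquad S=\Gamma\,(1-\|\xi\|^2)^{d/2},\qquad P(S>s_d)=2^{-d}. \tag{4}$$

**Theorem 1 (Limiting Variance):** Let $g,x_1,\dots,x_n$ be iid from any density on $\mathbb R^d$. For each of the three neighborhoods, $E[V]$ converges as $n\to\infty$ to a number $v_d$ that does not depend on the density. As $d\to\infty$,

$$v_d^{\rm kNN}=\frac1d+O(d^{-3/2}),\qquad v_d^{\rm NN}\sim\frac{e}{d\,2^d},\qquad v_d^{\text{NN-i}}\sim\frac1{s_d\,2^d}.$$

Moreover, $1.1d\le s_d\le2.7d$ for all large $d$.

Appendix A contains the proof. The probability of enclosure tends to one as $n\to\infty$, so the same limits hold conditionally on enclosure.

### B. Finite Samples

**Theorem 2 (Finite Samples):** Fix $g$, and draw the $n$ training samples iid from $p$.

(a) Suppose $0<a\le p\le\rho a$ on a ball $B$ centered at $g$, and $na\operatorname{vol}(B)\ge5d2^d$. Then, with $C_\rho$ depending only on ρ,

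$$E[V^{\rm kNN}]\le\frac{C_\rho}{d},\qquad E[V^{\text{NN-i}}]\le E[V^{\rm NN}]\le\frac{C_\rho}{d\,2^d}.$$

(b) Suppose instead that $p(g+z)=p(g-z)$ for all $z$, and $n\ge3d$. Then $E|V^{\rm kNN}-1/d|\le Cd^{-3/2}$ for an absolute constant $C$.

See Appendix B for the proof. Since $\Lambda\le n$, a variance of order $\sigma^2/(d2^d)$ requires a sample size of order at least $d2^d$.

### C. Arbitrary Enclosing Neighborhoods

The theorem of [1] covers every enclosing neighborhood. At that level of generality, the worst variance depends on how far the neighborhood may reach.

**Theorem 3 (Worst Enclosing Neighborhood):** In the setting of Theorem 1, let $W_M=\max_{\mathcal J\subseteq\mathcal J(M)}V(\mathcal J)$. There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $M\ge3d$,

$$c\min\Big\{1,\frac{\log(M/d)}d\Big\}\le\lim_{n\to\infty}E[W_M]\le C\min\Big\{1,\frac{\log(M/d)}d\Big\}.$$

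Thus, in this limit, the bound σ² has the right order only when $M$ is exponential in $d$. The proof, in Appendix C, applies the Kashin–Garnaev–Gluskin theorem [3], [4] and an inradius estimate of a kind due to Gluskin [5].

## III. SIZES OF ENCLOSING NEIGHBORHOODS

The limiting mean size of enclosing k-NN is $2d+1$ [1, Theorem 2]. For natural neighbors in a Poisson process, Kabluchko [6] gives exact formulas for the mean size. Irlbeck, Kabluchko, and Müller [7, Theorem 6] prove that the size is $(2+o(1))^d$ in probability, and they announce finer asymptotics.

To control the variance, we also need to know which samples are neighbors. Lemma 1 in Appendix A shows that the probability of being a natural neighbor at a given distance is a tail probability of $S$. It follows that the mean size is $2^dE[S]\sim d2^d/e$. For $d=2$, (4) gives $E[S]=3/2$, which recovers the known mean of six neighbors.

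**Theorem 4 (Comparison With Standard k-NN):** In the setting of Theorem 1, let $\mathcal J$ be one of the three neighborhoods, and take $k$ and η from the following table.

| Neighborhood | $k$ | η |
|---|---|---|
| Enclosing k-NN | $2d$ | 1 |
| Natural neighbors | $\lfloor d2^d/e\rfloor$ | 4 |
| Natural neighbors inclusive | $\lfloor s_d2^d\rfloor$ | 4 |

As $n\to\infty$ and then $d\to\infty$, in probability,

$$|\mathcal J\,\triangle\,\mathcal J(k)|/k\to0,\qquad\Lambda(\mathcal J)/\Lambda(\mathcal J(k))\to1.$$

Suppose also that the noise has mean zero and that $f$ is $C^2$, with Hessian $H$ of operator norm at most one. Let $\kappa_d$ be the volume of the unit ball and $r_n=(np(g)\kappa_d)^{-1/d}$. In the same limit, the regressions on $\mathcal J$ and on $\mathcal J(k)$ both have bias

$$E_\omega[\hat f(g)]-f(g)=\frac{r_n^2}{2}\Big(\eta\,\frac{\operatorname{tr}H(g)}d+o_P(1)\Big).$$

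Here $p$ and $f$ may vary with $d$. Appendix D contains the proof.

## IV. DISCUSSION

In the limit studied here, moving from enclosing k-NN to natural neighbors divides the variance by about $2^d/e$ and multiplies the leading bias term by four. The inclusive variant lowers the variance further, as [1] anticipated, but only by a constant factor.

The constants in the error terms are not optimized, so we claim no numerical improvement for the three-dimensional color problem. We have not determined whether $s_d/d$ converges. Theorem 4 compares with a deterministic $k$ and does not analyze cross validation.

## APPENDIX A
## PROOF OF THEOREM 1

In the appendices, $c$ and $C$ are positive constants. They may depend on fixed parameters such as δ, ε, τ, and ρ, but not on $d$, $n$, or $p$. Estimates are for large $d$ unless stated otherwise. Since $V\le1$, small $d$ can be absorbed into the constants of upper bounds.

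### A. Reduction to a Poisson Process

Define *mass* as volume divided by $\kappa_d$, so that a ball of radius $r$ has mass $r^d$. Let Π be the Poisson process with this intensity measure, and let $\Pi_M$ be its restriction to the centered ball of mass $M$. Expected sums over points of Π are computed by the Mecke formula [8, Chapter 4].

Almost surely, $g$ is a Lebesgue point of $p$ with $p(g)>0$. For such $g$, and with $r_n=(np(g)\kappa_d)^{-1/d}$, the restriction of $(\mathcal X-g)/r_n$ to any fixed ball converges in total variation to that of Π. Indeed, its binomial count converges to the Poisson count, and the density of its points converges in $L^1$ to the uniform density.

With probability tending to one as $L\to\infty$, the points of Π within distance $L$ enclose the origin and confine its Voronoi cell to the open ball of radius $L/2$. Farther points then affect none of the three neighborhoods. Since $V$ is scale invariant and bounded, dominated convergence shows that $v_d$ exists and equals $E[V]$ for Π with $g=0$.

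### B. Enclosing k-NN

Write the points in order of distance as $z_i=\epsilon_ia_i$, where $\epsilon_i=\pm1$ and $a_i$ has positive first coordinate. Given the $a_i$, the signs are independent and fair. Almost surely, any $d$ of the $a_i$ are linearly independent. For $k\ge d$, (1) becomes

$$\Lambda_k:=\Lambda(\mathcal J(k))=\min_\theta\sum_{i\le k}(\epsilon_i+\theta^Ta_i)^2=\|Q_k\epsilon\|^2,$$

where $Q_k$ is an orthogonal projection of rank $k-d$. We work conditionally on the $a_i$, so $E[\Lambda_k]=k-d$.

A standard form of Talagrand's inequality [9] states that a convex 1-Lipschitz function $F\ge0$ of independent variables in $[-1,1]$ satisfies

$$P\big(|F-(E[F^2])^{1/2}|>t\big)\le Ce^{-ct^2}. \tag{5}$$

This applies to $F=\sqrt{\Lambda_k}$. By the counting formula of Wendel and Cover [10], [11], the number of sign vectors for which $\mathcal J(k)$ encloses the origin is

$$2\sum_{j=d}^{k-1}\binom{k-1}{j}. \tag{6}$$

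The first enclosing index $K$ therefore satisfies $P(K\le k)=P(\operatorname{Bin}(k-1,\tfrac12)\ge d)$.

Let $1\le t\le d/4$ be an integer. By Hoeffding's inequality and (5), outside an event of probability $Ce^{-ct^2/d}$,

$$|K-2d|\le t,\qquad d-2t\le\Lambda_{2d-t}\le\Lambda_K\le\Lambda_{2d+t}\le d+2t.$$

In that case $|V-1/d|\le4t/d^2$. Summing this tail bound, and using $|V-1/d|\le1$ on the remaining event of probability $Ce^{-cd}$, gives

$$E|V^{\rm kNN}-1/d|\le Cd^{-3/2}. \tag{7}$$

### C. The Probability of Being a Natural Neighbor

Call $z$ *certified* if some ball of mass at most $10d$ has $0$ and $z$ on its boundary and no point of Π in its interior. Let $\mathcal C$ be the set of certified points of Π. All of them are natural neighbors of the origin.

**Lemma 1:** Let $d\ge2$, $z\ne0$, and $s=(\|z\|/2)^d$. Then $z$ is a natural neighbor of $0$ in $\Pi\cup\{z\}$ with probability $P(S>s)$. It is certified with probability at least $P(S>s)-e^{-6d}$.

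The proof uses a change of variables of Edelsbrunner and Nikitenko [12]. Related determinant-weighted laws describe typical Delaunay cells [13].

*Proof:* Move the two points to $(0,\dots,0,\pm h)$, where $h=\|z\|/2$. Balls through both have centers $y$ in the hyperplane $\mathbb R^{d-1}$. Such a ball is empty exactly when $h^2\le\phi(y)$, where

$$\phi(y)=\operatorname{dist}(y,\Pi)^2-\|y\|^2=\min_{x\in\Pi}\big(\|x\|^2-2y^Tx'\big).$$

Almost surely, φ is concave, is locally a minimum of finitely many affine functions, and tends to $-\infty$ at infinity. A point $y$ maximizes it if and only if the origin lies in the convex hull of the projections $x'$ of the points nearest to $y$.

Almost surely, no sphere centered in the hyperplane carries $d+1$ points of Π, and no $d-1$ projections contain the origin in their convex hull. A maximizer therefore has exactly $d$ nearest points, and their projections contain the origin in the interior of their hull. This makes the maximizer unique. Hence exactly one $d$-subset of Π both lies on an empty sphere centered in the hyperplane and has projections enclosing the origin.

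By the Mecke formula, this subset, randomly ordered, has density proportional to

$$e^{-R^d}\,\mathbf 1\{0\in\operatorname{conv}(x_1',\dots,x_d')\},$$

where $R$ is the radius of the sphere. The substitution $x_i=y+Ru_i$ has Jacobian $R^{d(d-1)}D$ [12, Lemma 2]. The indicator says that $y=-R\xi$, where $\xi=\sum_i\lambda_iu_i'$ for a probability vector λ. Substituting λ for $y$ contributes a further factor $R^{d-1}D$.

The density of $(R,\lambda,u)$ is thus proportional to $R^{d^2-1}e^{-R^d}D^2$. So the three are independent, $R^d$ is gamma distributed with shape $d$, and λ is uniform on the simplex. This is the law in (4), with $\Gamma=R^d$. Since $\max\phi=R^2(1-\|\xi\|^2)$, an empty ball exists exactly when $s\le S$.

When $s\le S$, the ball through the two points centered at the maximizer has mass at most Γ. The Chernoff bound

$$P(\Gamma>td)\le e^{-d(t-1-\log t)},\qquad t\ge1, \tag{8}$$

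with $t=10$ gives the second claim. ∎

**Lemma 2:** For fixed $\delta>0$, $P(|S/d-1/e|>\delta)=O(d^{-2})$, and $E|S/d-1/e|\to0$. For large $d$, $1.1d\le s_d\le2.7d$.

*Proof:* Let $P_0$ and $E_0$ refer to independent uniform $u_i$. The rows $(u_i',1)$ have second-moment matrix $\operatorname{diag}(1/d,\dots,1/d,1)$, so $E_0[D^2]=d!\,d^{-(d-1)}$.

Let $b_i$ be the cofactors of the column of ones. Multiplying the $u_i$ by independent fair signs preserves $P_0$ and turns $D$ into $|\sum_i\epsilon_ib_i|$. Hence

$$E_0[D^4]\le3E_0\Big[\Big(\sum_ib_i^2\Big)^2\Big]\le3d^2E_0[b_1^4].$$

Write $u_i=G_i/\|G_i\|$ with $G_i$ standard Gaussian. The lengths are independent of the directions, and $E\|G_i\|^4\ge d^2$. A Gaussian determinant of order $d-1$ has fourth moment $\prod_{j<d}j(j+2)=(d-1)!(d+1)!/2$. Thus

$$E_0[b_1^4]\le\tfrac12(d-1)!\,(d+1)!\,d^{-2(d-1)},$$

and $E_0[D^4]\le3d^2(E_0[D^2])^2$. By Cauchy–Schwarz, every event $A$ determined by $u$ satisfies

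$$P(A)\le\sqrt3\,d\,P_0(A)^{1/2}. \tag{9}$$

Fix λ, and let $G'$ be the matrix with columns $G_i'$. Then

$$\|\sqrt d\,\xi-G'\lambda\|\le\|G'\|_{\rm op}\,\|\lambda\|\,\max_i\big|\sqrt d/\|G_i\|-1\big|.$$

Under $P_0$, the vector $G'\lambda/\|\lambda\|$ is standard Gaussian in $\mathbb R^{d-1}$, and $\|G'\|_{\rm op}\le3\sqrt d$ except with probability $e^{-d/2}$. Concentration of Gaussian norms, followed by (9), gives for every λ

$$P\big(\big|\|\xi\|/\|\lambda\|-1\big|>\delta\ \big|\ \Gamma,\lambda\big)\le Ce^{-cd}. \tag{10}$$

By Markov's inequality for fourth moments, the averages of $\gamma_i$ and $\gamma_i^2$ lie within any fixed tolerance of 1 and 2, except with probability $O(d^{-2})$. Together with (10), this puts $\Gamma/d$ near 1 and $d\|\xi\|^2$ near 2, so $S/d$ is near $1/e$. Convergence in $L^1$ follows from $0\le S\le\Gamma$.

The upper bound on $s_d$ follows from (8), since $1.7-\log2.7>\log2$.

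For the lower bound, let ν be the half-normal law with mean $5/2$. Its relative entropy with respect to the exponential law is $2-\log(5\pi/4)<0.64$. If the $\gamma_i$ are drawn from ν, then $\Gamma/d\to5/2$ and $d\|\lambda\|^2\to\pi/2$ in probability. By (10), $S/d\to\frac52e^{-\pi/4}>1.13$. The likelihood ratio of this law to the original one is at most $e^{0.64d}$, with probability tending to one under ν. Changing measure gives $P(S>1.1d)\ge(1-o(1))e^{-0.64d}>2^{-d}$. ∎

### D. Natural Neighbors

Fix $\tau\in(0,1]$, and let $\Pi^\tau$ keep each point of Π independently with probability τ. Theorem 1 needs only $\tau=1$; the general case is used in Appendix B. We first show that deleting points cannot reduce Λ by much.

**Lemma 3:** Fix $\delta\in(0,1)$, and let $M\ge d^3$. With probability at least $1-e^{-cM}$, every finite set $\mathcal J$ satisfies

$$\Lambda(\mathcal J)\ge(1-\delta)\tau M-2|\Pi_M^\tau\setminus\mathcal J|.$$

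*Proof:* Let $\psi(t)=\min\{(1+t)^2,2\}$. Since $\psi(t)+\psi(-t)\ge2$, the mean of $\psi(\theta^Tz)$ over a centered ball is at least one. Also,

$$\psi(\theta^Tz)=\int_0^2\mathbf 1\{|1+\theta^Tz|>\sqrt t\}\,dt,$$

and for $\theta\neq0$ each set in the integrand is a disjoint union of two half-spaces.

For $N$ iid points, the Vapnik–Chervonenkis inequality [14, Chapters 12–13] says that all half-space frequencies are within ζ of their probabilities, except with probability $8(N+1)^{d+1}e^{-N\zeta^2/32}$. Apply it given $N=|\Pi_M^\tau|$, with $\zeta=\delta/8$. Except with probability $e^{-cM}$, we have $(1-\delta/2)\tau M\le N\le2M$ and

$$\inf_\theta\sum_{z\in\Pi_M^\tau}\psi(\theta^Tz)\ge(1-4\zeta)N\ge(1-\delta)\tau M.$$

Each deleted point removes at most 2 from this sum, and $(1+t)^2\ge\psi(t)$. ∎

The mean variance is exponentially small, so we also need a cruder estimate with a much smaller failure probability.

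**Lemma 4:** Fix $\varepsilon\in(0,1/3)$, and let $M=\varepsilon2^d$. With probability at least $1-2\cdot4^{-d}$, we have $|\Pi_M\setminus\mathcal C|\le10\varepsilon M$.

*Proof:* List the points of $\Pi_M$ as $z_i=R_iu_i$, with increasing radii $R_i\le R:=M^{1/d}\le2$. Given the radii, the directions are iid uniform. The point $z_j$ is certified if the ball with diameter $[0,z_j]$ is empty. Otherwise call it *blocked*; this means that $u_i^Tu_j>R_i/R_j$ for some $i<j$.

Let $q(t)\le e^{-dt^2/2}$ be the probability that a coordinate of a uniform unit vector exceeds $t$. Put

$$b=\sum_{i:\,R_i\ge1/4}q(R_i/R).$$

Then $E[b]\le\varepsilon$, the mass of a ball of diameter $R$. Each term is at most $\zeta=e^{-d/128}$. The Poisson exponential formula gives $E[e^{b/\zeta}]\le e^{2\varepsilon/\zeta}$, so $P(b>3\varepsilon)\le e^{-\varepsilon/\zeta}$. In addition, a radius below $1/4$ occurs with probability at most $4^{-d}$, and $P(|\Pi_M|>2M)\le e^{-cM}$.

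Condition on radii that avoid these three events, and reveal the directions in order. Given the earlier directions, each point is blocked with probability at most $b\le3\varepsilon$. The blocked count is therefore dominated by $\operatorname{Bin}(\lfloor2M\rfloor,3\varepsilon)$, which exceeds $10\varepsilon M$ with probability at most $e^{-cM}$. ∎

Put $m=d2^d/e$ and $\Lambda^*=\Lambda(\mathcal C\cap\Pi^\tau)$. Lemmas 3 and 4, with $\delta=1/2$ and $\varepsilon=\tau/80$, give $\Lambda^*\ge\tau\varepsilon2^d/4$ except with probability $3\cdot4^{-d}$.

Next fix a small δ, and take $M=(1-\delta)m$. Lemmas 1 and 2 give $E|\Pi_M\setminus\mathcal C|=O(md^{-2})$. By Markov's inequality, this count is at most $\delta\tau m$ except with probability $O(d^{-2})$. Lemma 3 then gives $\Lambda^*\ge(1-4\delta)\tau m$, again except with probability $O(d^{-2})$. Combining the two estimates,

$$E[\min\{1,1/\Lambda^*\}]\le\frac1{(1-4\delta)\tau m}+O(d^{-2}2^{-d})+3\cdot4^{-d}.$$

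Since δ is arbitrary,

$$E[\min\{1,1/\Lambda^*\}]\le\frac{1+o(1)}{\tau m}. \tag{11}$$

With $\tau=1$, this proves $v_d^{\rm NN}\le(1+o(1))/m$.

For the reverse inequality, note that $s=(\|z\|/2)^d$ has intensity $2^d\,ds$. By Lemmas 1 and 2,

$$E|\mathcal J^{\rm NN}|=2^dE[S]\sim m,\qquad E|\mathcal J^{\rm NN}\triangle\Pi_m|=2^dE|S-d/e|=o(m). \tag{12}$$

Jensen's inequality gives $v_d^{\rm NN}\ge1/E|\mathcal J^{\rm NN}|$, so $v_d^{\rm NN}\sim1/m$.

Finally, (12), Lemma 3, and $\Lambda\le|\mathcal J|$ show that $mV^{\rm NN}\to1$ in probability. The means also converge, so the convergence holds in $L^1$.

### E. Natural Neighbors Inclusive

We locate the farthest natural neighbor. Beyond $1.05d$, the density of Γ has logarithmic derivative at most $-1/21$. Since $S/\Gamma\le1$ is independent of Γ, conditioning on this ratio gives

$$P(S>s+t)\le e^{-t/21}P(S>s),\qquad s\ge1.05d,\ t\ge0. \tag{13}$$

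Fix $0<\delta<1/22$. By Lemma 1 and (13), the expected number of natural neighbors with $(\|z\|/2)^d>(1+\delta)s_d$ is at most $21e^{-\delta s_d/21}$, which tends to zero.

Now put $s=(1-\delta)s_d\ge1.05d$. Let $Z$ count the certified points in the shell $s-1\le(\|z\|/2)^d\le s$, which has mass $2^d$. Lemma 1 and (13) give $E[Z]\ge e^{\delta s_d/21}-1\to\infty$.

For $z$ in the shell, let $A_z$ be the event that $z$ is certified. A certifying ball has radius at most $(10d)^{1/d}=1+o(1)$ and a chord $[0,z]$ of length at least 2. Its center is therefore within $o(1)$ of $z/2$. So $A_z$ depends only on Π in a ball $U_z$ of radius $1+o(1)$ about $z/2$, uniformly over the shell.

If $\|z-\tilde z\|\ge1/4$, then $U_z\cap U_{\tilde z}$ lies in a ball of radius $(1-1/256+o(1))^{1/2}$. Its mass μ is thus $o(1)$. Let $A_z^\circ$ and $A_{\tilde z}^\circ$ be the certification events after all points in this intersection are deleted. They are independent, and they contain $A_z$ and $A_{\tilde z}$, respectively. The intersection is empty with probability $e^{-\mu}$, independently of both, so $P(A_z)\ge e^{-\mu}P(A_z^\circ)$. Therefore

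$$P(A_z\cap A_{\tilde z})\le e^{2\mu}P(A_z)P(A_{\tilde z}).$$

Pairs at distance less than $1/4$ have total mass at most $2^d4^{-d}$. Adding a point can only destroy a certificate, so the Mecke formula gives

$$E[Z(Z-1)]\le(1+o(1))E[Z]^2+2^{-d}.$$

By Chebyshev's inequality, $P(Z>0)\to1$.

Put $m'=s_d2^d$. We have shown that, with probability tending to one,

$$\Pi_{(1-2\delta)m'}\subseteq\mathcal J^{\text{NN-i}}\subseteq\Pi_{(1+\delta)m'}. \tag{14}$$

Lemma 3 and $\Lambda\le|\mathcal J|$ now give $m'V^{\text{NN-i}}\to1$ in probability. These variables are bounded by $2.7e\,mV^{\rm NN}$, which converges in $L^1$, so they are uniformly integrable. Hence $v_d^{\text{NN-i}}\sim1/m'$. ∎

## APPENDIX B
## PROOF OF THEOREM 2

The derivation of (7) used only general position and the conditionally independent fair signs of the $3d$ nearest points. It therefore proves (b).

*Enclosing k-NN in (a).* Except with probability $Ce^{-cd}$, the $2d$ nearest samples lie in $B$. Given the unsigned displacements from $g$, their signs are independent, and each value has probability at least $\alpha=1/(1+\rho)$.

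Take $\ell=\lfloor\beta d\rfloor$ and $k=d+\ell$, where $\beta\in(0,1)$ is small in terms of α. The count (6) equals $2\sum_{j<\ell}\binom{k-1}j$, so

$$P(K\le k)\le2(ek/\ell)^\ell(1-\alpha)^k\le Ce^{-cd}.$$

Also, $E[\Lambda_k]\ge\sum_i(Q_k)_{ii}\operatorname{var}(\epsilon_i)\ge2\alpha\ell$. By (5), $P(\Lambda_k<\alpha\ell)\le Ce^{-cd}$. Monotonicity of Λ gives $E[V^{\rm kNN}]\le1/(\alpha\ell)+Ce^{-cd}$.

*Natural neighbors in (a).* Extend $\mathcal X$ to an infinite iid sequence. Let $N_-$ and $N_+-N_-$ be independent Poisson variables with means $n/2$ and $3n/2$, independent of the sequence. Keep each of the first $N_-$ points that lies in $B$ with probability $a/p(x)$. This gives a Poisson process $\Pi^\tau$ of intensity $na/2$ on $B$.

To the first $N_+$ points, restricted to $B$, add an independent Poisson process of intensity $2n(\rho a-p)$. This gives a Poisson process Π of intensity $2\rho na$ on $B$. The pair has the law of a Poisson process and its thinning with $\tau=1/(4\rho)$. Extend the pair independently outside $B$. Except with probability $2e^{-cn}$, we have $N_-\le n\le N_+$, and then

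$$\Pi^\tau\cap B\subseteq\mathcal X\cap B\subseteq\Pi\cap B.$$

Rescale about $g$ so that Π has the intensity of Appendix A. Then $B$ has mass at least $10d2^d$, so it contains every certifying ball. Every point of $\mathcal C\cap\Pi^\tau$ is therefore a natural neighbor of $g$ in $\mathcal X$. By (11),

$$E[V^{\rm NN}]\le\frac{C_\rho}{d2^d}+2e^{-cn}.$$

The last term is absorbed because $n\ge na\operatorname{vol}(B)\ge5d2^d$. Monotonicity gives $V^{\text{NN-i}}\le V^{\rm NN}$. ∎

## APPENDIX C
## PROOF OF THEOREM 3

As in Appendix A, the limit equals $E[W_M]$ for Π. Write its nearest points as $z_i=R_iG_i/\|G_i\|$, with standard Gaussian $G_i$ independent of the radii.

*Upper bound.* Since $W_M\le1$, we may assume $M\le e^{c_0d}$ for a small absolute $c_0$. Except with probability $Ce^{-cd}$, all $R_i$ and $\|G_i\|/\sqrt d$ with $i\le M$ then lie in $[1/2,2]$.

The Gaussian form of the Kashin–Garnaev–Gluskin theorem [3], [4] (see [15, Chapters 9–10]) states that, except with probability $Ce^{-cd}$, every $b\in\mathbb R^M$ with $\sum_ib_iG_i=0$ satisfies

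$$\|b\|_2^2\le C\,\frac{\log(eM/d)}d\,\|b\|_1^2.$$

If convex weights λ satisfy $\sum_i\lambda_iz_i=0$, apply this to $b_i=\lambda_iR_i/\|G_i\|$. The result is $\|\lambda\|^2\le C\log(eM/d)/d$. By (3), this bounds $V$ for all enclosing subsets at once.

*Lower bound.* Here $d\ge2$ is arbitrary. By (6), $\mathcal J(M)$ encloses the origin with probability at least $1/2$. It then contains an enclosing simplex, which has $V\ge1/(d+1)$. This suffices when $M/d$ is bounded, so assume that $M/d$ exceeds a large absolute constant.

For $0\le t\le1/2$, a spherical cap $\{u:\theta^Tu\ge t\}$ with $\|\theta\|=1$ has probability at least $c_1e^{-C_1dt^2}$. Choose

$$t^2=\min\{1/4,\ \log(M/d)/(2C_1d)\},$$

so that every such cap has probability at least $\zeta=c_1\sqrt{d/M}$. The ε-net theorem [16] states that $C(d/\zeta)\log(2/\zeta)$ iid points meet every half-space of probability at least ζ, with probability at least $1/2$. This number is at most $M-1$.

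So, with probability at least $1/2$, the support function of $\operatorname{conv}(z_2,\dots,z_M)$ is at least $tR_1$ in every direction. This hull then contains $-tz_1$. Hence there are convex weights with $\sum_i\lambda_iz_i=0$ and $\lambda_1=t/(1+t)$.

Maximize $\lambda_1$ over all convex weights representing the origin. The maximum is attained at a vertex of this polytope, whose support consists of $d+1$ affinely independent points by general position. Least squares on those points has weights exactly λ. Thus $W_M\ge\lambda_1^2\ge t^2/4$. ∎

## APPENDIX D
## PROOF OF THEOREM 4

By the reduction in Appendix A, it suffices to work with Π. For enclosing k-NN, Appendix A-B shows that $K/(2d)$, $\Lambda_K/d$, and $\Lambda_{2d}/d$ tend to one in probability. For the other two neighborhoods, (12), (14), and concentration of Poisson counts give $|\mathcal J\triangle\mathcal J(k)|/k\to0$. Lemma 3 then shows that both values of $\Lambda/k$ tend to one.

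For the bias, condition on $g$ and put $H=H(g)$. The least-squares weights reproduce affine functions. For fixed $d$, the rescaled neighbors $z_i$ and their weights are tight as $n\to\infty$. Taylor's theorem therefore gives the bias as

$$\tfrac12r_n^2\Big(\sum_iw_i\,z_i^THz_i+o_P(1)\Big).$$

With probability tending to one as $d\to\infty$, both $\mathcal J$ and $\mathcal J(k)$ lie in $\Pi_{2k}$ and have $\Lambda\ge k/3$. Since $\sum_iw_i=1$, (2) and Cauchy–Schwarz give

$$\Big(\sum_iw_iz_i^THz_i-\eta\frac{\operatorname{tr}H}d\Big)^2\le\frac3k\sum_{z\in\Pi_{2k}}\Big(z^THz-\eta\frac{\operatorname{tr}H}d\Big)^2.$$

The right side has mean $6E[(z^THz-\eta\operatorname{tr}H/d)^2]$, where $z$ is uniform in the centered ball of mass $2k$. Here $\|z\|^2$ is bounded and tends to η in probability. For $u=z/\|z\|$, the quantity $u^THu$ has mean $\operatorname{tr}H/d$ and variance at most $2/d$. The mean of the right side therefore tends to zero, uniformly in $H$. ∎

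## REFERENCES

[1] M. R. Gupta, E. K. Garcia, and E. Chin, "Adaptive local linear regression with application to printer color management," *IEEE Trans. Image Process.*, vol. 17, no. 6, 2008.

[2] M. Belkin, D. Hsu, and P. P. Mitra, "Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate," in *Proc. NeurIPS*, 2018; arXiv:1806.05161.

[3] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Math. USSR-Izv.*, vol. 11, 1977.

[4] A. Yu. Garnaev and E. D. Gluskin, "On widths of the Euclidean ball," *Soviet Math. Dokl.*, vol. 30, 1984.

[5] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[6] Z. Kabluchko, "Angles of random simplices and face numbers of random polytopes," *Adv. Math.*, vol. 380, 2021.

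[7] M. Irlbeck, Z. Kabluchko, and T. Müller, "On the shape of the typical Poisson-Voronoi cell in high dimensions," arXiv:2506.02607, 2025.

[8] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge, U.K.: Cambridge Univ. Press, 2017.

[9] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[10] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[11] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[12] H. Edelsbrunner and A. Nikitenko, "Weighted Poisson–Delaunay mosaics," arXiv:1705.08735, 2017.

[13] A. Gusakova, Z. Kabluchko, and C. Thäle, "The β-Delaunay tessellation: Description of the model and geometry of typical cells," *Adv. Appl. Probab.*, vol. 54, 2022.

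[14] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[15] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser, 2013.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.
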